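# Extension complexity of the spanning tree problem with an arbitrary set of linearised quadratic terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spanning tree polytope with one linearised quadratic term has a simple complete description. We ask how large an exact linear formulation must be for an arbitrary set of $k\ge 1$ terms on the complete graph with $n$ nodes, if auxiliary variables are allowed. Let $\rho$ be the largest number of pairwise disjoint terms whose edges form a forest. We prove that the minimum number of inequalities lies between $2^{\Omega(\rho/\log 2\rho)}$ and $(2k/\rho)^{O(\rho)}n^3$. So for every set of terms the exponent equals $\rho$ up to a factor $O(\log n)$. The main step is to show that there are graphs of bounded degree with $m$ edges whose matching polytopes have extension complexity $2^{\Omega(m/\log m)}$.

**Keywords:** Polyhedral combinatorics; Extended formulation; Quadratic spanning tree problem; Matching polytope

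## 1. Introduction and models

Let $G=(V,E)$ be the complete graph on $n\ge3$ nodes. A *term* is a set $\{e,f\}$ of two distinct edges. Given a set $\mathcal Q$ of $k\geq 1$ terms and weights $c\colon E\to\mathbb R$, $\bar c\colon\mathcal Q\to\mathbb R$, the *quadratic minimum spanning tree problem* (QMSTP) reads

$$\begin{aligned}&\text{minimise}&&\sum_{e\in E}c_e x_e+\sum_{\{e,f\}\in\mathcal Q}\bar c_{ef}\,x_ex_f\\&\text{subject to}&&x\text{ is the incidence vector of a spanning tree of }G.\end{aligned}$$

With one new variable for each product this becomes a linear program over

$$P(\mathcal Q):=\operatorname{conv}\{(x,y): x\text{ a spanning tree},\ y_{ef}=x_ex_f,\ \{e,f\}\in\mathcal Q\}.$$

The QMSTP is NP-hard in general [1]. Buchheim and Klein [6] proposed to approach its polytope through the case of a single term. A complete description for $k=1$ was proved by Fischer and Fischer [9] and independently in [6]. Later work covers matroids with nested or monotone monomials [10,11] and bipartite matchings with one term [21]. Relaxations of the general QMSTP that use auxiliary variables are studied in [20].

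This raises the question for which sets $\mathcal Q$ an exact formulation of moderate size exists. Already the linear problem has exponentially many facets, so the appropriate measure is the *extension complexity* $\operatorname{xc}(P)$. It is the smallest number of inequalities in a linear system whose solution set can be mapped affinely onto $P$.

In this article we answer the question for every $\mathcal Q$, up to logarithmic factors in the exponent. Call a set of terms *independent* if the terms are pairwise disjoint and their union is a forest. Let $\rho(\mathcal Q)\ge1$ be the largest size of an independent subset of $\mathcal Q$. This number can be computed in polynomial time by graphic matroid parity [17].

**Theorem 1.** *There are constants $c_1,c_2>0$ such that for every $n\ge3$ and every set $\mathcal Q$ of $k\ge1$ terms on the complete graph with $n$ nodes, with $\rho=\rho(\mathcal Q)$,*

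$$2^{\,c_1\rho/\log (2\rho)}\ \le\ \operatorname{xc}(P(\mathcal Q))\ \le\ (2k/\rho)^{c_2\rho}\,n^3. \tag{1}$$

*If no term consists of two adjacent edges, then also $\operatorname{xc}(P(\mathcal Q))\le(2\rho)^{c_2\rho}n^3$.*

Because $k\le n^4$, a sequence of such polytopes has formulations of quasi-polynomial size if and only if $\rho\le(\log n)^{O(1)}$. Polynomial size requires $\rho=O(\log n\log\log n)$. For $k$ independent terms, enumerating the values of their edges gives a formulation of size $2^{O(k)}n^3$, and no formulation can save more than a factor $O(\log 2k)$ in the exponent. We also show that the polytope with all terms has extension complexity $n^{\Theta(n)}$.

The lower bound has to hold even if the terms are pairwise disjoint. We obtain it from a face of $P(\mathcal Q)$ that projects onto a matching polytope, with one term for each edge. Rothvoss [19] proved an exponential lower bound for matchings in complete graphs. In terms of the number $m$ of edges his bound is $2^{\Omega(\sqrt m)}$, which would give only $\sqrt\rho$ in the exponent of (1). Most of our work goes into the following result.

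**Theorem 2.** *For every sufficiently large even $N$ there is a regular graph $\Gamma$ with $704N$ nodes and degree $2815$ whose matching polytope has extension complexity $2^{\Omega(N/\log N)}$.*

To the best of our knowledge, no lower bound beyond $2^{\Omega(\sqrt m)}$ was known for matching polytopes. Göös, Jain and Watson [13] proved a bound of the same order as Theorem 2 for certain stable set polytopes.

The proof builds on several earlier ideas. Comparing entries of the slack matrix with different small slacks is due to Rothvoss [19]. The use of entropy follows Bar-Yossef et al. [3] and Braun and Pokutta [5]. Changing parities along paths of an expander and hiding the changes by a random symmetry comes from [15,14,13], and [13] also contains a counting argument of the kind used in Lemma 11. What we add is a way to realise these parity changes by matchings, and a potential function that lets us choose the paths one at a time.

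## 2. Notation and previous results

We write $[r]=\{1,\dots,r\}$ and $x(S)=\sum_{e\in S}x_e$. For a node set $U$ we denote by $E(U)$ the set of edges inside $U$. The matching polytope $P_M(\Gamma)$ is the convex hull of the incidence vectors of all matchings of $\Gamma$. Passing to a face or to an affine image does not increase the extension complexity. We use the following known results.

**Lemma 3.**

(a) ([18]) *The spanning tree polytope of $G$ has extension complexity $O(n^3)$.*

(b) ([7]) *It remains integral after adding inequalities $x(K)\le1$ for pairwise disjoint sets $K\subseteq E$.*

(c) ([2]) *Polytopes $P_1,\dots,P_s$ satisfy $\operatorname{xc}(\operatorname{conv}\bigcup_jP_j)\le\sum_j(\operatorname{xc}(P_j)+1)$.*

(d) ([8,16]) *The correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^s\}$ has extension complexity at least $1.5^s$.*

The next lemma is the factorisation theorem of Yannakakis, applied to the valid inequalities $2x(E(U))\le|U|-1$ for odd sets $U$.

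**Lemma 4** ([22]). *Let $r=\operatorname{xc}(P_M(\Gamma))+1$. There are non-negative functions $\alpha_i,\beta_i$, $i\in[r]$, such that for all node sets $U$ of odd size and all matchings $M$ of $\Gamma$*

$$\sum_{i\in[r]}\alpha_i(U)\beta_i(M)=|U|-1-2|M\cap E(U)|.\tag{2}$$

**Lemma 5** ([4]). *There is a $\gamma\in(0,1]$ such that for every sufficiently large even $N$ some cubic graph on $N$ nodes has at least $\gamma|S|$ edges leaving each node set $S$ with $|S|\le2N/3$.*

The usual statement is for $|S|\le N/2$. The version above follows by taking complements and halving $\gamma$. Such a graph is connected.

Finally, let $h(p)=-\sum_ip_i\ln p_i\in[0,\ln r]$ be the entropy of a probability vector $p\in\mathbb R^r$, and let $\|\cdot\|$ be the $\ell_1$-norm. Then

$$h\Big(\frac{p+p'}2\Big)-\frac{h(p)+h(p')}2\ \ge\ \frac18\|p-p'\|^2.\tag{3}$$

Indeed, the left-hand side is the mean of the relative entropies of $p$ and $p'$ with respect to their midpoint, and Pinsker's inequality applies to both.

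## 3. An extended formulation

In this section we prove the upper bounds. We split the spanning trees into classes on which all products are affine functions of $x$.

**Lemma 6.** *Both upper bounds of Theorem 1 hold.*

**Proof.** Let $F$ be the forest formed by $\rho$ independent terms and let $Z$ be the set of nodes it covers, so $|Z|\le4\rho$. Let $K$ be the set of edges that occur in terms. Put $K_0=K\cap E(Z)$, and for $v\notin Z$ let $K_v$ consist of the edges of $K$ between $v$ and $Z$. These sets are pairwise disjoint.

We claim that every term $\{e,f\}$ that does not meet $K_0$ is contained in some $K_v$. By the maximality of $\rho$, the set $F\cup\{e,f\}$ contains a cycle, say through $e$. The edge $e$ has an end $v\notin Z$, and the second edge of the cycle at $v$ must be $f$. The rest of the cycle is a non-trivial path in $F$, so $e,f\in K_v$.

For a spanning tree $T$ call $v\notin Z$ *heavy* if $|T\cap K_v|\ge2$, and set

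$$S(T)=T\cap\Big(K_0\cup\bigcup_{v\text{ heavy}}K_v\Big).$$

If there are $t$ heavy nodes, then $2t\le|S(T)|\le|Z|+t-1$, because $S(T)$ is a forest. Hence $|S(T)|\le8\rho$. With $\theta=\rho/(2k)\le1/2$, the number of possible sets $S(T)$ is at most

$$\sum_{j\le8\rho}\binom{2k}{j}\le\theta^{-8\rho}(1+\theta)^{2k}\le(2k/\rho)^{10\rho}.$$

Fix such a set $S$. It determines the heavy nodes. The trees with $S(T)=S$ are exactly those that agree with $S$ on $K_0$ and on $K_v$ for heavy $v$, and that satisfy $x(K_v)\le1$ for all other $v\notin Z$. By Lemma 3(a),(b) their convex hull has extension complexity $O(n^3)$.

On these trees every product $x_ex_f$, $\{e,f\}\in\mathcal Q$, is affine in $x$. If the term meets $K_0$, one factor is constant. If it lies in some $K_v$, the product is constant. So Lemma 3(c) gives the upper bound in (1).

If no term consists of adjacent edges, then all terms meet $K_0$ and we may use $S(T)=T\cap K_0$ instead. This set contains fewer than $4\rho$ out of at most $8\rho^2$ edges, which leaves $(2\rho)^{O(\rho)}$ possibilities. □

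## 4. Matchings in graphs of bounded degree

In this section we prove Theorem 2. Let $X=(W,A)$ be a graph as in Lemma 5. We call its nodes *sites* and its edges *links*. Put $q=64$. The graph $\Gamma$ has $11q$ nodes at each site. Two nodes are adjacent if their sites are equal or joined by a link. So $\Gamma$ has $704N$ nodes and degree $4\cdot704-1$.

We fix a factorisation (2) for $\Gamma$. To each set of disjoint paths in $X$ we will assign an entropy, which is at most $\ln r$. Then we show that a suitable short path always increases this entropy by a constant, as long as few sites have been used.

### 4.1. Configurations and blocks

A *configuration* is a finite set of points, each placed at a site and coloured red or blue, together with a matching of some of the points. Matched points must have the same colour and lie at equal or adjacent sites. An unmatched red point is a *defect*.

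If the points are the nodes of $\Gamma$, then a configuration is a pair $(U,M)$, where $U$ is the red set. If the number of defects is odd, then $|U|$ is odd and (2) becomes

$$\sum_{i\in[r]}\alpha_i(U)\beta_i(M)=(\text{number of defects})-1.\tag{4}$$

A configuration is a disjoint union of *pieces*, namely unmatched points and matched pairs. The *kind* of a piece specifies which of these two it is, its colour and its sites. The *statistics* of a configuration are

- for each site, the numbers of points, red points, unmatched points and defects;
- for each link, the numbers of matched pairs and of red matched pairs across it.

Statistics are additive under disjoint unions. They determine the number of pieces of each kind, and hence the configuration up to a site-preserving isomorphism.

Fix a site $w^*$, and let $\varepsilon_w=1$ for $w=w^*$ and $\varepsilon_w=0$ otherwise. For $\xi\in\{0,1\}^A$ define

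$$D(\xi)=\{w\in W:\ \xi(\delta(w))+\varepsilon_w\text{ is odd}\},$$

where $\delta(w)$ is the set of links at $w$. The set $D(\xi)$ has odd size. Since $X$ is connected, each set of sites of odd size equals $D(\xi)$ for exactly $\kappa:=2^{|A|-N+1}$ vectors $\xi$.

A configuration has *type $\xi$* if

- each site $w$ has $11q$ points, of which $5q+\varepsilon_w$ are red and $q$ are unmatched;
- each site in $D(\xi)$ has one defect, and the other sites have none;
- each link $\ell$ is crossed by $2q$ matched pairs, of which $q+\xi_\ell$ are red.

Let $d_w\in\{0,1\}$ be the number of defects at $w$. Then $j_w=(\xi(\delta(w))+d_w-\varepsilon_w)/2$ belongs to $\{0,1,2\}$, and the conditions ask for $q-j_w$ red and $q+j_w$ blue pairs inside $w$. So configurations of type $\xi$ exist, and every kind of piece other than a defect occurs in them at least $q-2=62$ times. This gives the following observation.

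**Remark 7.** Suppose that a configuration has at most $60$ points at each site and that its defects lie at distinct sites of $D(\xi)$. Then it can be completed to type $\xi$ by adding a disjoint configuration. The added configuration is unique up to isomorphism, and we call it the *filler*.

All paths in $X$ will have at least one link, and we fix a direction for each of them. For a path $R$ and $\xi\in\{0,1\}^A$ we construct a sequence of points $v_1,\dots,v_{2s}$ with the two matchings

$$L_0=\{v_1v_2,v_3v_4,\dots,v_{2s-1}v_{2s}\},\qquad L_1=\{v_2v_3,\dots,v_{2s-2}v_{2s-1}\}.$$

The sequence visits the sites of $R$ in order and has one or two points at each. Going along $R$, we choose these numbers so that the step across a link $\ell$ belongs to $L_0$ if $\xi_\ell=1$ and to $L_1$ if $\xi_\ell=0$. At the last site we choose the number that makes the total even.

The *block* $B(\xi,R)$ consists of three disjoint copies of this sequence. It has four *states* $(a,b)\in\{0,1\}^2$, each of which is a configuration:

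| | colour | matching |
|---|---|---|
| first copy | red if $a=1$, blue if $a=0$ | $L_b$ |
| second copy | red if $a=0$, blue if $a=1$ | $L_0$ |
| third copy | blue | $L_{1-b}$ |

The points $v_1$ and $v_{2s}$ of the first copy are the *terminals* of the block. Note that the colouring depends only on $a$ and the matching only on $b$. The block has at most six points at each site, and it depends on $\xi$ only through the links of $R$.

**Lemma 8.** *The states $(0,0)$, $(1,0)$ and $(0,1)$ of $B(\xi,R)$ have the same statistics and no defects. The statistics of state $(1,1)$ differ from them only in two respects: both terminals are defects, and each link $\ell$ of $R$ is crossed by $1-\xi_\ell$ red pairs instead of $\xi_\ell$.*

**Proof.** In every state two copies carry $L_0$, one copy carries $L_1$, and exactly one copy is red. The red copy carries $L_1$ in state $(1,1)$ and $L_0$ in the other states. The claim follows from the choice of $L_0$ and $L_1$. □

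### 4.2. A potential function

Let $\Xi=\{\xi:|D(\xi)|=3\}$. For $\xi\in\Xi$ and a set $\mathcal R$ of pairwise site-disjoint paths we define the following random experiment.

1. Take the blocks $B(\xi,R)$, $R\in\mathcal R$, in state $(0,0)$ and add the filler for type $\xi$.
2. Identify the points with the nodes of $\Gamma$ by a uniformly random site-preserving bijection.
3. Give each block one of two *modes*, uniformly and independently.
4. Draw an independent uniform bit $u$ for each block. Put the block into state $(u,0)$ if it has the first mode and into state $(0,u)$ if it has the second.

By Lemma 8 the resulting pair $(U,M)$ has three defects. Let $\omega$ denote the outcome of steps 2 and 3. By (4),

$$p^\omega_i=\tfrac12\,\mathbb E\big[\alpha_i(U)\beta_i(M)\mid\omega\big],\qquad i\in[r],$$

is a probability vector. We set

$$\Phi(\xi,\mathcal R)=\mathbb E_\omega\, h(p^\omega)\in[0,\ln r].$$

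For fixed $\omega$, the set $U$ depends only on the bits of the blocks in the first mode, and $M$ depends only on the other bits. So $U$ and $M$ are independent given $\omega$.

In the next two lemmas $\mathcal R$ is fixed. For a path $R$ that avoids the sites of $\mathcal R$ we define the *gain*

$$g(\xi,R)=\Phi(\xi,\mathcal R\cup\{R\})-\Phi(\xi,\mathcal R).$$

Consider the experiment for $(\xi,\mathcal R\cup\{R\})$ with the new block held in a state $(a,b)\ne(1,1)$. Let $p_{ab}$ be the resulting probability vector. It is a function of the bijection and of the modes of the old blocks. Put

$$\Delta(\xi,R)=\mathbb E\big[\|p_{10}-p_{00}\|+\|p_{01}-p_{00}\|\big].$$

**Lemma 9.** *We have $g(\xi,R)\ge\Delta(\xi,R)^2/32$. In particular, all gains are non-negative.*

**Proof.** Hold the new block in a state $(a,b)\neq(1,1)$. By Lemma 8 and Remark 7, this block and the filler together are isomorphic to the filler of the experiment for $(\xi,\mathcal R)$. Since the bijection is uniform, we get

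$$\mathbb E\,h(p_{00})=\mathbb E\,h(p_{10})=\mathbb E\,h(p_{01})=\Phi(\xi,\mathcal R).$$

Distinguishing the two modes of the new block gives

$$\Phi(\xi,\mathcal R\cup\{R\})=\tfrac12\,\mathbb E\,h\Big(\frac{p_{00}+p_{10}}2\Big)+\tfrac12\,\mathbb E\,h\Big(\frac{p_{00}+p_{01}}2\Big).$$

By (3) the gain is at least $\frac1{16}\mathbb E[\|p_{10}-p_{00}\|^2+\|p_{01}-p_{00}\|^2]$. The Cauchy–Schwarz inequality completes the proof. □

The central step is to show that among ten related gains at least one is large.

**Lemma 10.** *Let $\eta\in\{0,1\}^A$ with $|D(\eta)|=5$. For each of the ten two-element sets $J\subset D(\eta)$ let $R_J$ be a path that joins the two sites of $J$ and avoids the sites of $\mathcal R$. Let $\xi^J\in\Xi$ arise from $\eta$ by flipping the entries on the links of $R_J$. Then*

$$\sum_Jg(\xi^J,R_J)\ge\frac1{80}.$$

**Proof.** Note that $D(\xi^J)=D(\eta)\setminus J$, and that the paths $R_J$ may intersect each other. We first realise all ten experiments on one set of points.

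Take the old blocks $B(\eta,R)$, $R\in\mathcal R$, in state $(0,0)$ and the ten new blocks $B_J=B(\xi^J,R_J)$ in state $(1,1)$. At each site of $D(\eta)$ four new blocks have a terminal. These terminals are red and unmatched, and we merge them into one point. This gives a configuration with at most $60$ points at each site, whose defects are the five merged terminals. Add the filler for type $\eta$. Now carry out step 2, and carry out steps 3 and 4 for the old blocks only. Let $\omega$ again consist of the bijection and the modes, and call the resulting pair $(U_*,M_*)$.

Let $U_J$ arise from $U_*$ by recolouring $B_J$, including its terminals, according to $a=0$. Let $M_J$ arise from $M_*$ by rematching $B_J$ according to $b=0$. This is a matching, because the terminals are unmatched in all other new blocks.

Fix $J$. The four pairs in $\{U_*,U_J\}\times\{M_*,M_J\}$ correspond to the four states of $B_J$. The points outside $B_J$ and outside the old blocks carry one fixed configuration in all four pairs. By Lemma 8, $(U_J,M_J)$ has type $\xi^J$. Furthermore $B(\eta,R)=B(\xi^J,R)$ for $R\in\mathcal R$, because $R_J$ avoids $R$. So the fixed configuration is the filler of the experiment for $(\xi^J,\mathcal R\cup\{R_J\})$, and we have realised that experiment. Denote its vectors by $p^J_{ab}$.

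Now fix $\omega$. For $I=*$ or $I=J$ define vectors $\bar\alpha^I,\bar\beta^I\in\mathbb R^r_{\ge0}$ by

$$\bar\alpha^I_i=\mathbb E[\alpha_i(U_I)\mid\omega],\qquad\bar\beta^I_i=\mathbb E[\beta_i(M_I)\mid\omega].$$

Products and absolute values of these vectors are taken coordinatewise. Given $\omega$, the colourings are independent of the matchings. Hence

$$\bar\alpha^J\bar\beta^J=2p^J_{00},\qquad\bar\alpha^*\bar\beta^J=2p^J_{10},\qquad\bar\alpha^J\bar\beta^*=2p^J_{01},\qquad\sum_i\bar\alpha^*_i\bar\beta^*_i=4,\tag{5}$$

where the last equation is (4) for five defects.

Let $J\cap J'=\emptyset$. Then $B_J$ and $B_{J'}$ share no point. In $(U_J,M_{J'})$ they are in the states $(0,1)$ and $(1,0)$, respectively. The matched pairs of the other new blocks contain no terminal and keep their colours. So $(U_J,M_{J'})$ is a configuration whose only defect is the fifth terminal, and (4) yields

$$\bar\alpha^J\bar\beta^{J'}=0.$$

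Consequently, for each $i$ the sets $J$ with $\bar\alpha^J_i\bar\beta^J_i>0$ intersect pairwise. They form a star or a triangle on five sites, so there are at most four of them.

Non-negative numbers $s,t,s',t'$ satisfy

$$st\ \ge\ \min\{s,s'\}\min\{t,t'\}\ \ge\ s't'-|s-s'|\,t'-s'\,|t-t'|,$$

and the right-hand side is positive only if $s't'>0$. Applying this in each coordinate we obtain

$$4\,\bar\alpha^*\bar\beta^*\ \ge\ \sum_J\Big(\bar\alpha^J\bar\beta^J-|\bar\alpha^*\bar\beta^J-\bar\alpha^J\bar\beta^J|-|\bar\alpha^J\bar\beta^*-\bar\alpha^J\bar\beta^J|\Big).$$

We sum over the coordinates and use (5). This gives

$$16\ \ge\ 20-2\sum_J\big(\|p^J_{10}-p^J_{00}\|+\|p^J_{01}-p^J_{00}\|\big).$$

Taking the expectation over $\omega$ shows $\sum_J\Delta(\xi^J,R_J)\ge2$. By Lemma 9 and the Cauchy–Schwarz inequality, the ten gains sum to at least $\frac1{32}\cdot\frac{2^2}{10}=\frac1{80}$. □

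### 4.3. Choosing the paths

We need the standard fact that most of an expander stays well connected after a few nodes are deleted.

**Lemma 11.** *There is a constant $\lambda$, depending only on $\gamma$, with the following property. For every $W_0\subseteq W$ with $|W_0|\le\gamma N/18$ there is a set $Y\subseteq W\setminus W_0$ with $|Y|\ge N/2$ such that any two sites of $Y$ are joined within $Y$ by a path with at most $\lambda\log N$ sites.*

**Proof.** Choose a largest set $S\subseteq W\setminus W_0$, possibly empty, such that $|S|\le2N/3$ and at most $\gamma|S|/2$ links join $S$ to $Y:=W\setminus(W_0\cup S)$. Lemma 5 gives $\gamma|S|\le\gamma|S|/2+3|W_0|$. So $|S|\le N/3$ and $|Y|\ge N/2$.

Let $\emptyset\neq S'\subseteq Y$ with $|S'|\le|Y|/2$. Then $|S\cup S'|\le2N/3$. By the choice of $S$, more than $\gamma|S'|/2$ links join $S'$ to $Y\setminus S'$. Hence a ball in the subgraph induced by $Y$ grows by a factor of at least $1+\gamma/6$ in each step until it contains more than half of $Y$. Any two such balls intersect. □

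**Proof of Theorem 2.** Let $\Phi(\mathcal R)$ be the average of $\Phi(\xi,\mathcal R)$ over the $\kappa\binom N3$ vectors $\xi\in\Xi$. We start with $\mathcal R=\emptyset$ and add paths as long as $\mathcal R$ covers at most $\gamma N/18$ sites.

In each step apply Lemma 11 to the set of covered sites. For every two-element set $J\subseteq Y$ fix a path $R_J$ within $Y$ that joins the sites of $J$ and has at most $\lambda\log N$ sites. Sum the inequality of Lemma 10 over the $\kappa\binom{|Y|}5$ vectors $\eta$ with $D(\eta)\subseteq Y$ and $|D(\eta)|=5$. The pair $(\xi^J,J)$ determines $\eta$, and all gains are non-negative. Therefore

$$\sum_{J\subseteq Y,\,|J|=2}\ \sum_{\xi\in\Xi}g(\xi,R_J)\ \ge\ \frac{\kappa}{80}\binom{|Y|}5 .$$

So for sufficiently large $N$ some $J$ satisfies

$$\Phi(\mathcal R\cup\{R_J\})-\Phi(\mathcal R)\ \ge\ \frac{\binom{|Y|}5}{80\binom{|Y|}2\binom N3}=\frac{\binom{|Y|-2}3}{800\binom N3}\ \ge\ \frac1{8000}.$$

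We add this path to $\mathcal R$. The process runs for at least $\gamma N/(18\lambda\log N)$ steps. Since $0\le\Phi\le\ln r$ throughout, we conclude that $\ln r=\Omega(N/\log N)$. □

## 5. Lower bounds for the linearised polytope

It remains to find the matching polytope in $P(\mathcal Q)$, wherever the terms lie in $G$.

**Lemma 12.** *Let $\Gamma$ be a simple graph without isolated nodes that has $m$ edges, $1\le m\le\rho(\mathcal Q)/5$. Then $P_M(\Gamma)$ is a projection of a face of $P(\mathcal Q)$.*

**Proof.** Take $\rho$ independent terms and root each component of their forest. Each edge of the forest then has an upper and a lower end, and distinct edges have distinct lower ends. We say that a term *owns* the lower ends of its two edges.

Draw an arc from one term to another if an upper end of the first is owned by the second. All out-degrees are at most two. So every subgraph of the underlying graph has a node of degree at most four, and this graph is 5-colourable. Hence we can choose $m$ terms with no arcs between them. We assign them bijectively to the edges of $\Gamma$.

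Next we partition $V$ into classes $V_u$, one for each node $u$ of $\Gamma$, and a further class $V_0$. For each edge $uu'$ of $\Gamma$, put one of the nodes owned by its term into $V_u$ and the other into $V_{u'}$. The remaining $n-2m\ge2$ nodes form $V_0$.

The upper end of an edge of a chosen term lies in $V_0$ or is the other node owned by the same term. The second case cannot occur for both edges of the term. So after shrinking the classes, the term of $uu'$ forms a tree on $\{V_0,V_u,V_{u'}\}$.

A node of $V_u$ is joined to $V_0$ by at most one edge of a chosen term. Thus there is an edge $e_u$ between $V_u$ and $V_0$ that belongs to no chosen term. Fix a spanning tree inside each class, and consider the face of $P(\mathcal Q)$ given by

- $x_e=1$ for the edges of these trees;
- $y_{ef}=x_e=x_f$ for the chosen terms;
- $x_e=0$ for all remaining edges except the edges $e_u$.

This is a face because $0\le x_e\le1$, $y_{ef}\le x_e$ and $y_{ef}\le x_f$ are valid.

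Its vertices correspond to the selections of chosen terms and edges $e_u$ that form a spanning tree of the shrunk graph. Each selected term or edge that meets $V_u$ contains a path from $V_u$ to $V_0$. So a selection is a spanning tree if and only if every $V_u$ is met by exactly one of its members. This means that the selected terms form a matching of $\Gamma$ and that $e_u$ is selected exactly for the unmatched nodes $u$. Projecting onto the $y$-variables of the chosen terms gives $P_M(\Gamma)$. □

**Proof of Theorem 1.** The upper bounds are Lemma 6. The graph $\Gamma$ of Theorem 2 has $\Theta(N)$ edges. For large $\rho$ we can therefore choose an even $N=\Theta(\rho)$ for which Lemma 12 applies, and we obtain

$$\operatorname{xc}(P(\mathcal Q))\ge\operatorname{xc}(P_M(\Gamma))\ge2^{\Omega(\rho/\log\rho)}.$$

The finitely many remaining values of $\rho$ are covered by $\operatorname{xc}(P(\mathcal Q))\ge2$ after decreasing $c_1$. □

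**Remark 13.** The face in Lemma 12 uses only upper bounds on $y$. So the lower bound also holds for $P(\mathcal Q)-(\{0\}\times\mathbb R^{\mathcal Q}_{\ge0})$, the polyhedron that belongs to non-positive weights $\bar c$.

Our last result shows that the logarithm in the exponent of the upper bound in (1) cannot be removed in general. It lets one edge encode several bits, an idea used for stable sets in [12].

**Proposition 14.** *Let $4\le s\le n$ and let $\mathcal Q$ consist of all terms within a set of $s$ nodes. Then $\rho(\mathcal Q)=\lfloor(s-1)/2\rfloor$ and $\operatorname{xc}(P(\mathcal Q))\ge2^{\Omega(s\log s)}$. In particular, the polytope of the general QMSTP on the complete graph has extension complexity $n^{\Theta(n)}$.*

**Proof.** A forest on $s$ nodes has at most $s-1$ edges, and the edges of a tree can be paired arbitrarily. This gives the value of $\rho$.

Put $t=\lfloor s/2\rfloor$ and $l=\lfloor\log_2(s/2)\rfloor$. Among the $s$ nodes choose $u_1,\dots,u_t$, and label $2^l$ further ones by the vectors in $\{0,1\}^l$. Consider the face on which a fixed spanning tree of $V\setminus\{u_1,\dots,u_t\}$ is used and each $u_j$ is joined only to labelled nodes. In a tree of this face each $u_j$ picks exactly one label. Concatenating the labels gives an arbitrary vector $z\in\{0,1\}^{tl}$.

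A product of two bits of the same label is linear in $x$. A product of bits of two different labels is linear in $y$. So the face maps linearly onto the correlation polytope on $tl$ bits, and Lemma 3(d) gives the lower bound. For $s=n$ the upper bound follows from (1). □

Two questions remain open. The first is whether the factor $\log(2\rho)$ in the lower bound of (1) can be removed. It comes only from the length of the paths in Lemma 11. The second is which parameter replaces $\rho$ if all weights $\bar c$ are non-negative.

## References

[1] A. Assad, W. Xu, The quadratic minimum spanning tree problem, Naval Res. Logist. 39 (1992) 399–417.

[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[3] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. System Sci. 68 (2004) 702–732.

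[4] B. Bollobás, The isoperimetric number of random regular graphs, European J. Combin. 9 (1988) 241–244.

[5] G. Braun, S. Pokutta, The matching polytope does not admit fully-polynomial size relaxation schemes, in: Proc. SODA 2015, pp. 837–846.

[6] C. Buchheim, L. Klein, Combinatorial optimization with one quadratic term: spanning trees and forests, Discrete Appl. Math. 177 (2014) 34–52.

[7] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015), Article 17.

[9] A. Fischer, F. Fischer, Complete description for the spanning tree problem with one linearised quadratic term, Oper. Res. Lett. 41 (2013) 701–705.

[10] A. Fischer, F. Fischer, S.T. McCormick, Matroid optimisation problems with nested non-linear monomials in the objective function, Math. Program. 169 (2018) 417–446.

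[11] A. Fischer, F. Fischer, S.T. McCormick, Matroid optimization problems with monotone monomials in the objective, Discrete Appl. Math. 308 (2022) 20–35.

[12] J. Gajarský, P. Hliněný, H.R. Tiwary, Parameterized extension complexity of independent set and related problems, Discrete Appl. Math. 248 (2018) 56–67.

[13] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018) 241–269.

[14] M. Göös, T. Pitassi, Communication lower bounds via critical block sensitivity, SIAM J. Comput. 47 (2018) 1778–1806.

[15] T. Huynh, J. Nordström, On the virtue of succinct proofs: amplifying communication complexity hardness to time-space trade-offs in proof complexity, in: Proc. STOC 2012, pp. 233–248.

[16] V. Kaibel, S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete Comput. Geom. 53 (2015) 397–401.

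[17] L. Lovász, The matroid matching problem, in: Algebraic Methods in Graph Theory, North-Holland, 1981, pp. 495–517.

[18] R.K. Martin, Using separation algorithms to generate mixed integer model reformulations, Oper. Res. Lett. 10 (1991) 119–128.

[19] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

[20] R. Sotirov, Z. Verchère, The quadratic minimum spanning tree problem: lower bounds via extended formulations, arXiv:2102.10647.

[21] M. Walter, Complete description of matching polytopes with one linearized quadratic term for bipartite graphs, arXiv:1607.01880.

[22] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
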